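\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,stmaryrd,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\emp}[2]{\llbracket #1\rrbracket_{#2}}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Zeros and exponential profiles of polynomials\\ with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
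In [Jalowy, Kabluchko, Marynych, arXiv:2509.11248], the limiting zero distributions of many real-rooted counting polynomials are computed from their exponential profiles. We study how far this list can be extended if the coefficients have to remain nonnegative integers.

For $\gamma>1$, real-rooted integer polynomials with the same profile as $\sum_k\binom nk^\gamma z^k$ exist if and only if $\gamma\ge 3/2$. In that range their coefficients can be kept within bounded factors of $\binom nk^\gamma$. For $\gamma=3/2-\eps$, the uniform distance from this profile to the profiles of real-rooted integer polynomials is $\eps^{(3+o(1))/\eps}$ as $\eps\downarrow0$. We also give a variational formula for the least exponential growth of the coefficients that is compatible with a given zero distribution on $[-\infty,0]$, and we evaluate it for several classical laws.
\end{abstract}

\maketitle
\tableofcontents

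\section{Introduction}

Let $P_n(z)=\sum_{k=0}^n a_{k:n}z^k$ be real-rooted polynomials with nonnegative coefficients. Jalowy, Kabluchko and Marynych~\cite{JKM1} showed that the exponential growth of the coefficients determines the limiting distribution of the zeros. In~\cite{JKM2} they applied this principle to a long list of examples, many of which come from counting problems.

One of these examples is the generalized Narayana polynomial
\[
B_{n,\gamma}(z)=\sum_{k=0}^n\binom nk^\gamma z^k .
\]
Its limiting zero distribution $\mu_\gamma$ is found in~\cite[Theorem~4.7]{JKM2} for integers $\gamma\ge2$, and Remark~4.8 there observes that $\mu_\gamma$ is a probability measure for every real $\gamma>1$. Kabluchko and Marynych~\cite{KM} have since proved that $B_{n,\gamma}$ is real-rooted for all real $\gamma\ge2$, and that it has nonreal zeros when $1<\gamma<2$ and $n$ is large.

Could some other family of counting polynomials take the place of $B_{n,\gamma}$ for $1<\gamma<2$? If real coefficients are allowed, there is no obstruction, since the zeros can be placed at the quantiles of $\mu_\gamma$. We show that integer coefficients lead to a new threshold, $\gamma=3/2$, and we describe what happens on both sides of it.

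\section{A short reminder on zeros and profiles}

\subsection{Definitions}
For a polynomial $P\not\equiv0$ of degree at most $n$, the measure $\emp Pn$ gives mass $1/n$ to each zero, counted with multiplicity, and mass $1-(\deg P)/n$ to $-\infty$. A sequence $(P_n)$ has the \emph{exponential profile} $g:(\underline m,\overline m)\to\R$, where $0\le\underline m<\overline m\le1$, if $\frac1n\log a_{\lfloor\alpha n\rfloor:n}$ tends to $g(\alpha)$ for $\alpha\in(\underline m,\overline m)$ and to $-\infty$ for $\alpha\in[0,1]\setminus[\underline m,\overline m]$.

\begin{definition}
Let $\cZ_n$ be the set of nonzero real-rooted polynomials of degree at most $n$ with nonnegative integer coefficients. An \emph{integer profile} is the exponential profile of a sequence $P_n\in\cZ_n$. No rescaling of the polynomials or of the variable is allowed.
\end{definition}

We write $U_\mu(z)=\int\log|z-y|\,\mu(\dd y)$ for the logarithmic potential. For a probability measure $\mu$ on $[-\infty,0]$ and $t>0$ we put
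\[
G_\mu(t)=\int\frac{\mu(\dd z)}{t-z},\qquad \Psi_\mu(t)=\int\log\frac{t-z}{1-z}\,\mu(\dd z).
\]
The letters $c,C$ in estimates denote positive constants that may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$.

\subsection{From profiles to zeros and back}
\begin{theorem}[{\cite[Theorems 2.2 and 2.4]{JKM1}, see also \cite[Section 2]{JKM2}}]\label{thm:JKM}
Let $P_n$ be real-rooted, of degree at most $n$, with nonnegative coefficients.
\begin{enumerate}[(a)]
\item If $(P_n)$ has a profile $g$, then $\frac1n\log P_n(1)\to M:=\sup g$ and $\emp{P_n}n$ converges weakly to a probability measure $\mu$ on $[-\infty,0]$. The function $t\mapsto tG_\mu(t)$ is inverse to $\ee^{-g'}$.
\item If $\frac1n\log P_n(1)\to M\in\R$ and $\emp{P_n}n\to\mu$ with $\mu((-\infty,0))>0$, then $(P_n)$ has a profile $g$.
\end{enumerate}
In both cases $\underline m=\mu(\{0\})$, $\overline m=1-\mu(\{-\infty\})$, and we have the Legendre duality
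\begin{equation}\label{eq:legendre}
g(\alpha)=\inf_{t\in\R}\bigl(M+\Psi_\mu(\ee^t)-\alpha t\bigr),\qquad
M+\Psi_\mu(\ee^t)=\sup_{\alpha}\bigl(g(\alpha)+\alpha t\bigr).
\end{equation}
\end{theorem}

\subsection{The Narayana laws}
Let $\gamma>1$ and $\theta=\pi/\gamma$. The profile of $B_{n,\gamma}$ is $\gamma H$, where
\[
H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
\]
By Theorem~\ref{thm:JKM}, any real-rooted sequence whose profile is $\gamma H$ plus a constant has the limit law $\mu_\gamma$ with Cauchy transform $1/(t(1+t^{-1/\gamma}))$. As computed in~\cite[Section~4.5]{JKM2}, the density of $\log|z|$ under $\mu_\gamma$ and the potential of $\mu_\gamma$ are
\begin{equation}\label{eq:narayana}
\rho_\gamma(v)=\frac{\sin\theta}{\pi\,(2\cosh(v/\gamma)+2\cos\theta)},\qquad U_\gamma(z)=\gamma\log|1+z^{1/\gamma}|.
\end{equation}
The second formula extends to $(-\infty,0]$ by monotone convergence. In particular,
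\begin{equation}\label{eq:three}
U_\gamma(1)=\gamma\log2,\qquad U_\gamma(0)=0,\qquad U_\gamma(-1)=\gamma\log\Bigl(2\cos\frac{\pi}{2\gamma}\Bigr).
\end{equation}

\section{Overview of the results}

For $\gamma>1$ put
\[
c_\gamma:=\max\Bigl\{0,\,-\gamma\log\Bigl(2\cos\frac{\pi}{2\gamma}\Bigr)\Bigr\}.
\]
This number vanishes exactly when $\gamma\ge3/2$. Our first result identifies $\ee^{c_\gamma n}$ as the smallest exponential factor by which the coefficients $\binom nk^\gamma$ have to be enlarged.

\begin{theorem}\label{thm:threshold}
Let $\gamma>1$.
\begin{enumerate}[(a)]
\item If $c\in\R$ and $\gamma H+c$ is an integer profile, then $c\ge c_\gamma$.
\item There are a constant $C=C(\gamma)$ and palindromic polynomials $P_n\in\cZ_n$ such that
\[
C^{-1}\,\ee^{c_\gamma n}\binom nk^\gamma\le a_{k:n}\le C\,\ee^{c_\gamma n}\binom nk^\gamma,\qquad n\ge1,\quad 0\le k\le n.
\]
If $\gamma\ge3/2$, they can be chosen monic.
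\end{enumerate}
In particular, $\gamma H$ is an integer profile if and only if $\gamma\ge3/2$.
\end{theorem}

\begin{remark}
For $1<\gamma<2$ the bounded factors in (b) cannot be replaced by $1+o(1)$, uniformly in $k$, even with real coefficients. Otherwise $P_n(z/n^\gamma)/a_{0:n}$ would converge locally uniformly to $\sum_k z^k/(k!)^\gamma$, which has nonreal zeros by~\cite[Theorem~1.2]{KM}. Note also that $c_\gamma\to\infty$ as $\gamma\downarrow1$, although $H$ is the profile of $(1+z)^n$.
\end{remark}

Below the threshold one may deform the profile instead of shifting it. Define
\[
\Delta(\gamma):=\inf\Bigl\{\sup_{0<\alpha<1}|g(\alpha)-\gamma H(\alpha)|\;:\; g\text{ is an integer profile on }(0,1)\Bigr\}.
\]
The shift $c_\gamma$ vanishes linearly as $\gamma\uparrow3/2$. The best deformation is far smaller.

\begin{theorem}\label{thm:distance}
We have $\Delta(\gamma)>0$ for $1<\gamma<3/2$, and
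\[
\Delta\bigl(\tfrac32-\eps\bigr)=\eps^{(3+o(1))/\eps},\qquad \eps\downarrow0 .
\]
\end{theorem}

The proof needs a description of all integer profiles. For an atomless probability measure $\mu$ on $[-\infty,0]$ put
\begin{equation}\label{eq:m}
\mm(\mu):=\sup_{d\ge1}\ \sup_{\substack{Q\in\Z[z]\setminus\{0\}\\ \deg Q\le d}}\ \frac1d\int\log\frac{(1-z)^d}{|Q(z)|}\,\mu(\dd z)\ \in[0,\infty].
\end{equation}
Let $Q_1,Q_2,\dots$ be the nonconstant irreducible elements of $\Z[z]$ with positive leading coefficient and only nonpositive zeros, and let $d_i=\deg Q_i$. We add $Q_0=1$ with $d_0=1$, so that $\emp{Q_0}{d_0}=\delta_{-\infty}$. Suppose that
\[
\mu=\sum_{i\ge0}w_i\emp{Q_i}{d_i}+w\mu_c
\]
is a convex combination with $\mu_c$ atomless. Such a decomposition is unique, and we set
\begin{equation}\label{eq:m-atoms}
\mm(\mu):=\sum_{i\ge0}\frac{w_i}{d_i}\log Q_i(1)+w\,\mm(\mu_c),
\end{equation}
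omitting the last term if $w=0$. For all other $\mu$ we set $\mm(\mu)=\infty$.

\begin{theorem}\label{thm:general}
Let $\mu$ be a probability measure on $[-\infty,0]$.
\begin{enumerate}[(a)]
\item If $P_n\in\cZ_n$ and $\emp{P_n}n\to\mu$, then $\liminf\frac1n\log P_n(1)\ge\mm(\mu)$.
\item For every real $M\ge\mm(\mu)$ there are $P_n\in\cZ_n$ with $\emp{P_n}n\to\mu$ and $\frac1n\log P_n(1)\to M$.
\end{enumerate}
Hence the integer profiles are exactly the functions~\eqref{eq:legendre} with $\mu((-\infty,0))>0$ and $\mm(\mu)\le M<\infty$.
\end{theorem}

Table~\ref{tab} lists the least growth rate $\mm(\mu)$ for several of the laws in~\cite[Table~1]{JKM2}.

\begin{table}[ht]\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Family & Distribution $\mu$ & $\mm(\mu)$\\ \hline
Stirling & uniform on $[-1,0]$ & $\log4$\\ \hline
Touchard, Fubini, Eulerian & $\mu_T,\ \mu_F,\ \mu_E$ & $\infty$\\ \hline
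Narayana, $\gamma\ge3/2$ & $\mu_\gamma$ & $\gamma\log2$\\ \hline
Narayana, $1<\gamma<3/2$ & $\mu_\gamma$ & $-\gamma\log\cos\frac{\pi}{2\gamma}$\\ \hline
Laguerre, $0\le\gamma_*\le1$ & reflected Marchenko--Pastur & $U(1)-\min\{0,U(0),U(-1)\}$\\ \hline
Legendre & arcsine on $[-1,0]$ & $\log(3+2\sqrt2)$\\ \hline
Gegenbauer, $u\ge0$ & $\hat\mu_{J^{(u,u)}}$ & $U(1)-\min\{U(0),U(-\frac12)+\log2\}$\\ \hline
\end{tabular}
\vspace{2mm}
\caption{Least growth rates, with $U=U_\mu$. See Sections~\ref{sec:classical} and~\ref{sec:narayana}.}\label{tab}
\end{table}

\begin{remark}[Related work]
The closest earlier result to Theorem~\ref{thm:general} is due to Smith~\cite{Smith}, see also Orloski and Sardari~\cite{OS}. Smith proved that a probability measure $\mu$ on a compact interval of length greater than $4$ is a limit of zero distributions of distinct irreducible \emph{monic} integer polynomials with all zeros in that interval if and only if $\int\log|Q|\,\dd\mu\ge0$ for all nonzero $Q\in\Z[z]$. Theorem~\ref{thm:general} is a version with prescribed growth, unbounded support and atoms.

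Its proof uses known ideas. The resultant argument goes back to Smyth~\cite{Smyth} and Serre~\cite{Serre}. The use of Minkowski's theorem in Step~2 below is as in~\cite{Smith}, and Steps~3 and~4 adapt the proof of Zhang's arithmetic Nakai--Moishezon theorem~\cite{Zhang}. Such general methods lose unbounded factors, so Theorem~\ref{thm:threshold}(b) needs a separate construction. It rounds one coefficient at a time, in the tradition of Fekete--Szeg\H{o}~\cite{FS} and Robinson~\cite{Robinson}. The lower bound in Theorem~\ref{thm:distance} uses a band-limited minorant, a device of Beurling and Selberg, see~\cite{Vaaler}.
\end{remark}

\section{Integer polynomials with a prescribed zero distribution}\label{sec:general}

This section contains the proof of Theorem~\ref{thm:general}.

\subsection{Passing to the unit interval}
The substitution $x=z/(z-1)$ maps $[-\infty,0]$ onto $[0,1]$. Let $\nu$ be the image of $\mu$. Up to sign, the map
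\[
P\mapsto p(x)=(1-x)^nP\Bigl(\frac{x}{x-1}\Bigr)=\frac{P(z)}{(1-z)^n}
\]
identifies $\cZ_n$ with the set of integer polynomials of degree exactly $n$ whose zeros lie in $[0,1]$. Moreover, $P(1)=\lc(p)$, where $\lc$ is the modulus of the leading coefficient. The $Q_i$ turn into the list $q_i$ of all nonconstant irreducible integer polynomials with zeros in $[0,1]$, again up to sign. Put $\nu_i=\emp{q_i}{d_i}$ and $M_i=\frac1{d_i}\log\lc(q_i)$. Formula~\eqref{eq:m} becomes
\[
\mm(\nu)=\sup\Bigl\{-\frac1d\int\log|q|\,\dd\nu\;:\;d\ge1,\ q\in\Z[x]\setminus\{0\},\ \deg q\le d\Bigr\}.
\]

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We may pass to a subsequence along which $\frac1n\log\lc(p_n)$ tends to its lower limit $M$, and assume that $M<\infty$. Let $e_{i,n}$ be the multiplicity of $q_i$ in $p_n$. Along a further subsequence, $e_{i,n}d_i/n\to w_i$ for every $i$. For $K\le\infty$ put
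\[
\nu^{K}=\nu-\sum_{i\le K}w_i\nu_i,\qquad M^{K}=M-\sum_{i\le K}w_iM_i .
\]
Fix $K<\infty$ and remove all factors $q_0,\dots,q_K$ from $p_n$, obtaining $\tilde p_n\in\Z[x]$. The zero counting measure of $\tilde p_n$, divided by $n$, tends to $\nu^K$, and $\frac1n\log\lc(\tilde p_n)\to M^K$. Thus $\nu^K\ge0$ and $M^K\ge0$, and the same holds for $K=\infty$.

Let $q$ be irreducible of degree $d\ge1$. If $K$ is large, $q$ divides none of the $\tilde p_n$. Their resultant is then a nonzero integer, so
\[
\lc(\tilde p_n)^d\prod_{\tilde p_n(x)=0}|q(x)|\ge1 .
\]
Since $\log|q|$ is upper semicontinuous, $dM^K+\int\log|q|\,\dd\nu^K\ge0$. Since $\log|q|$ is bounded above on $[0,1]$, we may let $K\to\infty$ and obtain
\begin{equation}\label{eq:smyth}
dM^\infty+\int\log|q|\,\dd\nu^\infty\ge0 .
\end{equation}
By factorization, \eqref{eq:smyth} holds for every nonzero $q\in\Z[x]$ and every $d\ge\deg q$.

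Suppose that $\nu^\infty$ has an atom of mass $\eta>0$ at $x_0$, and fix $d>1/\eta$. By the pigeonhole principle, for every integer $R\ge1$ there is a nonzero $q\in\Z[x]$ of degree at most $d$, with coefficients bounded by $R$, such that $|q(x_0)|\le(d+1)R^{-d}$. As $|q|\le(d+1)R$ on $[0,1]$, we get
\[
\int\log|q|\,\dd\nu^\infty\le\log(d+1)+(1-\eta d)\log R .
\]
This contradicts~\eqref{eq:smyth} for large $R$. Hence $\nu^\infty=w\nu_c$ with $\nu_c$ an atomless probability measure, and~\eqref{eq:smyth} gives $M^\infty\ge w\,\mm(\nu_c)$. This is the inequality $M\ge\mm(\mu)$.
\end{proof}

\subsection{The construction}
Call a pair $(\nu,M)$ \emph{attainable} if the conclusion of Theorem~\ref{thm:general}(b) holds for it. The attainable pairs form a closed set, by a diagonal argument, and a convex set, by taking products of polynomials. Multiplying by integers, we can always increase $M$. The polynomials $x^rq_i^l$ with $r<d_i$ show that $(\nu_i,M_i)$ is attainable. By~\eqref{eq:m-atoms}, it remains to prove the following.

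\begin{proposition}
If $\nu$ is atomless and $\mm(\nu)<M<\infty$, then $(\nu,M)$ is attainable.
\end{proposition}

\begin{proof}
\emph{Step 0: smoothing.} Divide $[0,1]$ into $N$ equal intervals $J$, and let $\tilde\nu_N$ spread the mass $\nu(J)$ uniformly over each $J$. For $t\in J$ and $\zeta\in\C$, the difference $\log|\zeta-t|-N\int_J\log|\zeta-y|\,\dd y$ is at most $\log(4\ee)$. It is at most $N^{-1/2}$ if $\operatorname{dist}(\zeta,J)\ge N^{-1/2}$. Since $\nu$ is atomless, $U_{\tilde\nu_N}\ge U_\nu-o(1)$ uniformly on $\C$. Summing over the zeros of $q$ gives $\mm(\tilde\nu_N)\le\mm(\nu)+o(1)$.

By closedness, we may therefore assume that $\nu$ has a density bounded by some $L$. Then $U:=U_\nu$ is continuous. Put $\eta=M-\mm(\nu)>0$ and, for real polynomials of degree at most $n$,
\[
\|f\|_n=\max_{[0,1]}|f|\,\ee^{-n(M+U)} .
\]

\emph{Step 1: nodes.} Choose $y_0<\dots<y_n$ in $[0,1]$ with $\nu([0,y_j])=j/n$, and put $T_{j,n}(x)=\prod_{i\ne j}(x-y_i)$. We claim that, uniformly in $j$ and in $\zeta$ in compact sets,
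\begin{equation}\label{eq:nodes}
|T_{j,n}(\zeta)|\le\ee^{nU(\zeta)+o(n)},\quad\text{with equality if $y_j$ is a node nearest to $\zeta$.}
\end{equation}
Indeed, $\frac1n\sum_{i\ne j}\log\max\{|\zeta-y_i|,\delta\}$ converges uniformly to a function within $2L\delta$ of $U(\zeta)$. This gives the upper bound. If $y_j$ is a nearest node, then $|\zeta-y_i|\ge|i-j|/(2Ln)$. Removing the truncation then changes the average by at most $\frac2n\sum_{l\ge1}\log^+(2Ln\delta/l)\le4L\delta$. Letting $\delta\downarrow0$ proves~\eqref{eq:nodes}.

\emph{Step 2: one small polynomial.} Put $W_j=|T_{j,n}(y_j)|$ and $I=\int U\,\dd\nu$. The Vandermonde determinant of the nodes is $V=\prod_jW_j^{1/2}=\ee^{n^2I/2+o(n^2)}$. By Minkowski's theorem on linear forms, there is a nonzero $s\in\Z[x]$ of degree at most $n$ with $|s(y_j)|\le W_jV^{-1/(n+1)}$ for all $j$. Lagrange interpolation and~\eqref{eq:nodes} give
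\[
\log|s|\le n(U-I/2)+o(n)\quad\text{on }[0,1].
\]
Integrating against $\nu$ yields $-\mm(\nu)\le I/2$. Hence $\|s\|_n\le\ee^{-\eta n+o(n)}$. Fix $n_0$ and $s$ with $\|s\|_{n_0}<1$. Dividing $s$ by its content and multiplying it by a power of $x$, we may assume that $s$ is primitive and has degree exactly $n_0$.

\emph{Step 3: division by an irreducible polynomial.} Let $q\in\Z[x]$ be irreducible of degree $d\ge1$. We claim that every real $f$ of degree at most $n$ can be written as
\begin{equation}\label{eq:division}
f=p+r+qf_1,\qquad p\in\Z[x],\quad\|r\|_n\le\ee^{-\eta n+o(n)},
\end{equation}
where $\deg p,\deg r\le n$ and $\deg f_1\le n-d$, and the term $o(n)$ does not depend on $f$.

For $n\ge d-1$, the image $\Gamma_n$ of the integer polynomials of degree at most $n$ is a lattice in the $d$-dimensional space $\R[x]/(q)$. By Gauss's lemma, $[\Gamma_{n+1}:\Gamma_n]=\lc(q)$. So the covolume of $\Gamma_n$ is a constant times $\lc(q)^{-n}$. Let $\beta$ run over the zeros of $q$, and consider
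\[
\mathcal B=\bigl\{\xi\in\R[x]/(q):\ |\xi(\beta)|\le\ee^{n(M-\eta+U(\beta))}\text{ for all }\beta\bigr\}.
\]
Since $\log\lc(q)+\sum_\beta U(\beta)\ge-d\,\mm(\nu)$, the volume of $\mathcal B$ is at least $c\lc(q)^{-n}$. By Minkowski's theorem, $C\mathcal B$ contains a nonzero $\xi\in\Gamma_{n-d}$. As $q$ is irreducible, the elements $\xi,x\xi,\dots,x^{d-1}\xi$ of $\Gamma_n$ are linearly independent. They lie in a bounded multiple of $\mathcal B$. Hence there is $p\in\Z[x]$ of degree at most $n$ with $f-p\in C\mathcal B$ modulo $q$.

Let $\ell_\beta$ be the Lagrange polynomials for the zeros of $q$. Let $T^\beta=T^{\bar\beta}$ be a polynomial $T_{j,n-d}$ that omits a node nearest to $\beta$. The real polynomial
\[
r(x)=\sum_\beta(f-p)(\beta)\,\ell_\beta(x)\,\frac{T^\beta(x)}{T^\beta(\beta)}
\]
agrees with $f-p$ at the zeros of $q$, and~\eqref{eq:nodes} gives the required bound on $\|r\|_n$. This proves~\eqref{eq:division}.

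\emph{Step 4: rounding.} Applying~\eqref{eq:division} to the irreducible factors of $s$ in turn, we see that it also holds with $s$ in place of $q$. Let $R_n$ be the largest $\|\cdot\|_n$-distance from a real polynomial of degree at most $n$ to the integer polynomials of degree at most $n$. Approximating $f_1$ in~\eqref{eq:division}, we obtain
\[
R_n\le\|s\|_{n_0}R_{n-n_0}+\ee^{-\eta n+o(n)} .
\]
Thus $R_n$ decays exponentially.

Now approximate $f=\ee^{nM}\sum_jT_{j,n}$. By~\eqref{eq:nodes}, we get $p_n\in\Z[x]$ of degree at most $n$ with $p_n(y_j)=(1+o(1))\ee^{nM}T_{j,n}(y_j)$, uniformly in $j$. These values alternate in sign, so $p_n$ has one zero between any two consecutive nodes. Hence $\emp{p_n}n\to\nu$. Finally, the leading coefficient of $p_n$ is $\sum_jp_n(y_j)/T_{j,n}(y_j)\sim(n+1)\ee^{nM}$.
\end{proof}

\section{Classical polynomials}\label{sec:classical}

We evaluate~\eqref{eq:m} by Smyth's method of auxiliary functions~\cite{Smyth}, in the following form.

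\begin{lemma}\label{lem:aux}
Let $\mu$ be a measure of finite mass $\lambda>0$ on $(-\infty,0]$. Assume that $U=U_\mu$ is finite and continuous on $\C$, and that $U(z)\ge\lambda\log|z|-C$. Suppose that
\[
U(z)\ge m+s_0\log|z|+s_1\log|1+z|\qquad\text{on }\supp\mu,
\]
where $s_0,s_1\ge0$ and $s_0+s_1\le\lambda$. Then, for all $d\ge1$ and all nonzero $Q\in\Z[z]$ of degree at most $d$,
\[
\frac1d\int\log|Q|\,\dd\mu\ge\min\{0,m,U(0),U(-1)\}.
\]
\end{lemma}

\begin{proof}
The function $U(z)-s_0\log|z|-s_1\log|1+z|$ is lower semicontinuous, bounded below, and superharmonic off $\supp\mu$. By the minimum principle, the assumed inequality holds on all of $\C$. If $Q(0)Q(-1)\ne0$, summing it over the zeros of $Q$ gives
\[
\int\log|Q|\,\dd\mu\ge m\deg Q+(\lambda-s_0-s_1)\log\lc(Q)+s_0\log|Q(0)|+s_1\log|Q(-1)|\ge m\deg Q .
\]
Each additional factor $z$ or $1+z$ contributes $U(0)$ or $U(-1)$, respectively.
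\end{proof}

The regularity assumptions of the lemma hold for compactly supported densities in $L^p$ with $p>1$. This covers its uses in the present section.

\subsection{Stirling numbers of the first kind}
For the uniform law on $[-1,0]$ and $0<x<1$ we have
\[
U(-x)=-1-H(x)\ge-1-\log2\ge-1+\tfrac12\log(x(1-x)).
\]
Lemma~\ref{lem:aux} applies with $m=U(0)=U(-1)=-1$, and $Q=z$ attains the bound. Hence $\mm(\mu)=U(1)+1=\log4$.

\subsection{Touchard, Fubini and Eulerian polynomials}
These three laws are atomless. Their Cauchy transforms, given in~\cite[Sections 4.2--4.4]{JKM2}, satisfy $tG(t)\sim1/\log(1/t)$ as $t\downarrow0$. Taking $Q=z$ in~\eqref{eq:m} gives $\mm(\mu)\ge\int_0^1G(t)\,\dd t=\infty$. So $P_n(1)$ grows superexponentially for every sequence $P_n\in\cZ_n$ with one of these limit laws.

\subsection{Laguerre polynomials}
Let $\mu$ be the limit law of $L_n^{(\gamma_*n)}(-nz)$, where $0\le\gamma_*\le1$. Its support is an interval containing $-1$. Taking the real part of the Cauchy transform in~\cite[Section~4.7]{JKM2}, we find that $U(-x)=\frac12(x-\gamma_*\log x)+\mathrm{const}$ on the support. Since $x-\log x$ is minimal at $x=1$, Lemma~\ref{lem:aux} applies with $s_0=(1-\gamma_*)/2$, $s_1=0$ and $m=U(-1)$. The bound is attained by one of $Q=1,\,z,\,1+z$.

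\subsection{Gegenbauer and Legendre polynomials}
Let $\mu=\hat\mu_{J^{(u,u)}}$ be the limit law of the Jacobi polynomials $J_n^{(un,un)}(2z+1)$, where $u\ge0$. By~\cite[Section~4.9]{JKM2}, it is symmetric about $-1/2$ and supported by a subinterval of $[-1,0]$, on which $U(z)=-\frac u2\log|z(1+z)|+\mathrm{const}$. Lemma~\ref{lem:aux} applies with $s_0=s_1=1/2$ and $m=U(-1/2)+\log2$. Since $U(0)=U(-1)<0$, the bound is attained by $Q=z$ or by $Q=1+2z$. For $u=0$ the potential is constant on $[-1,0]$, so $\mm(\mu)=U(1)-U(0)=\log(3+2\sqrt2)$.

\section{Narayana polynomials}\label{sec:narayana}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
By Theorems~\ref{thm:JKM} and~\ref{thm:general}(a), we have $\gamma\log2+c\ge\mm(\mu_\gamma)$. Taking $Q=z$ and $Q=1+z$ in~\eqref{eq:m} and using~\eqref{eq:three}, we get $\mm(\mu_\gamma)\ge\gamma\log2+c_\gamma$.
\end{proof}

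Part (b) will show that the last inequality is an equality, as stated in Table~\ref{tab}.

\subsection{A model with real coefficients}
In the rest of this section, constants depend only on $\gamma$. Put
\[
b=\frac{\gamma-1}2,\qquad N=n+\frac{2b}{\gamma},\qquad\tau=\frac b{\gamma N},\qquad X(\beta)=\Bigl(\frac{\sin\theta\beta}{\sin\theta(1-\beta)}\Bigr)^\gamma .
\]
Then $2\tau+n/N=1$. The function $X$ increases from $0$ to $\infty$ on $(0,1)$ and satisfies $X(1-\beta)=1/X(\beta)$. For $1\le j\le n$ and $0\le i\le n$ define
\[
\beta_j=\tau+\frac{j-1/2}N,\qquad x_j=X(\beta_j),\qquad t_i=X\Bigl(\tau+\frac iN\Bigr),\qquad F_n(z)=\prod_{j=1}^n(z+x_j).
\]
Thus $t_0<x_1<t_1<\dots<x_n<t_n$ and $x_jx_{n+1-j}=t_it_{n-i}=1$. The polynomial $F_n$ is monic and palindromic. We put $F_0=1$. For real $z\ne0$ let
\[
\sigma_n(z)=1+n\min\{|z|,|z|^{-1}\}^{1/\gamma},\qquad E_n(z)=\ee^{nU_\gamma(z)}\sigma_n(z)^{-b}.
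\]
The following estimates are proved in Appendix~\ref{app}. The offset $\tau$ is chosen so that (iv) holds without a polynomial loss.

\begin{lemma}\label{lem:model}
Uniformly in $n\ge1$, in $x>0$ and in all indices,
\begin{enumerate}[(i)]
\item $|\log(t_i/x_j)|\ge c/j$, and $x_j\asymp(j/n)^\gamma$ if $j\le(n+1)/2$;
\item $F_n(x)\asymp E_n(x)$;
\item $|F_n(-x)|\le CE_n(-x)$ and $|F_n(-t_i)|\asymp E_n(-t_i)$;
\item $[z^k]F_n\asymp\binom nk^\gamma$.
\end{enumerate}
\end{lemma}

\subsection{Rounding the coefficients}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
It suffices to treat large odd $n=2m+1$. For large even $n$ we can then take $(1+z)P_{n-1}$, and for the finitely many remaining $n$ we take $(1+z)^n$.

Fix a large integer $K$ and define
\[
A_k(z)=\begin{cases}
z^k\prod_{k<j\le n-k}(z+x_j),&1\le k\le K,\\[2pt]
z^k(1+z)^{l}F_{n-2k-l}(z),\quad l=\min\{4,n-2k\},&K<k\le m.
\end{cases}
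\]
Each $A_k$ has nonnegative coefficients, has lowest term $z^k$, and satisfies $z^nA_k(1/z)=A_k(z)$. Let $\lambda_n=\lceil\ee^{c_\gamma n}\rceil$. We can choose $\eps_1,\dots,\eps_m\in[0,1)$, one after another, such that
\[
P_n=\lambda_nF_n+\sum_{k=1}^m\eps_kA_k
\]
has integer coefficients in degrees $0,\dots,m$. By symmetry, $P_n\in\Z[z]$. Its leading coefficient is $\lambda_n$, which equals $1$ if $\gamma\ge3/2$.

\emph{Size of the coefficients.} Since $(z+x_j)(z+1/x_j)\ge2z$ coefficientwise, we have $A_k\le2^{-k}F_n$ coefficientwise for $k\le K$. For $k>K$, Lemma~\ref{lem:model}(iv) and Vandermonde's identity give
\[
[z^j]A_k\le C\binom{n-2k}{j-k}^\gamma\le C\binom{2k}k^{-\gamma}\binom nj^\gamma\le C2^{-k}\binom nj^\gamma .
\]
Therefore $[z^j]P_n\asymp\lambda_n\binom nj^\gamma$.

\emph{Location of the zeros.} The numbers $F_n(-t_i)$ alternate in sign. So $P_n$ has $n$ negative zeros as soon as
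\begin{equation}\label{eq:goal}
\sum_{k=1}^m\frac{|A_k(-t_i)|}{\lambda_n|F_n(-t_i)|}<1,\qquad 0\le i\le n.
\end{equation}
By symmetry we may assume that $t:=t_i\le1$. For $k\le K$ and large $n$, Lemma~\ref{lem:model}(i) gives
\[
\frac{|A_k(-t)|}{|F_n(-t)|}=\prod_{j\le k}\frac{x_j}{|1-x_j/t|\,(1-tx_j)}\le\prod_{j\le k}Cj\Bigl(\frac jn\Bigr)^\gamma .
\]
For fixed $K$ these terms tend to $0$ as $n\to\infty$, uniformly in $i$.

For the remaining terms put $\kappa=\ee^{-2U_\gamma(-1)}$ and $\omega=\min\{1,|\log t|\}$. By~\eqref{eq:narayana},
\[
t\,\ee^{-2U_\gamma(-t)}=\bigl(t^{1/\gamma}+t^{-1/\gamma}+2\cos\theta\bigr)^{-\gamma}\le\kappa\,\ee^{-c\omega^2},\qquad(1-t)\,\ee^{-U_\gamma(-t)}\le C\omega .
\]
Also $\sigma_n\le(1+2k+l)\sigma_{n-2k-l}$. Hence, by Lemma~\ref{lem:model}(iii),
\begin{equation}\label{eq:tail}
\frac{|A_k(-t)|}{|F_n(-t)|}\le C\kappa^k\ee^{-ck\omega^2}\omega^lk^b\le C\kappa^kk^{b-l/2},\qquad K<k\le m,
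\end{equation}
where $C$ does not depend on $K$.

If $\gamma>3/2$, then $\kappa<1$ and these terms contribute at most $C\sum_{k>K}\kappa^kk^b$ to~\eqref{eq:goal}. If $\gamma\le3/2$, then $\kappa^k\le\kappa^{n/2}\le\lambda_n$ and $b\le1/4$. We have $l=4$ for $k\le m-2$, and $l\ge1$ for the last two indices. So the contribution is at most
\[
C\sum_{k>K}k^{-7/4}+Cm^{-1/4}.
\]
In both cases~\eqref{eq:goal} follows by choosing first $K$ and then $n$ large.
\end{proof}

\section{Profiles below the threshold}

We now prove Theorem~\ref{thm:distance}. Let $1<\gamma<3/2$ and $\rho_0=\rho_\gamma(0)=\max\rho_\gamma$. For $\gamma=3/2-\eps$ and $\eps\downarrow0$ we have
\begin{equation}\label{eq:near}
c_\gamma\sim\frac{\pi\eps}{\sqrt3},\qquad 2\pi\rho_0=\tan\frac\theta2\to\sqrt3 .
\end{equation}
Consider a profile $g$ on $(0,1)$ of real-rooted polynomials, with $\mu$ and $M$ as in Theorem~\ref{thm:JKM}. Let $\varrho$ be the law of $\log|z|$ under $\mu$, and put $D(t)=M+\Psi_\mu(\ee^t)-U_\gamma(\ee^t)$. From~\eqref{eq:legendre} and by differentiation,
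\begin{equation}\label{eq:D}
\sup_{(0,1)}|g-\gamma H|=\|D\|_\infty,\qquad D''=L*(\varrho-\rho_\gamma),\qquad L(t)=\frac1{4\cosh^2(t/2)} .
\end{equation}
The Fourier transform of $L$ is $\widehat L(\xi)=\pi\xi/\sinh\pi\xi$.

The idea of the proof is as follows. Collecting the zeros into clusters at spacing $h$ changes the profile only by about $\ee^{-2\pi^2/h}$. If one cluster sits exactly at $z=-1$, it can be divided out, and this raises the potential of the other zeros at $-1$ by about $\rho_0h\log(1/h)$. The gain has to reach $c_\gamma$, and we show that nothing does better.

\subsection{The lower bound}
Constants in this subsection are locally uniform in $\gamma\in(1,3/2]$. Let $g$ be an integer profile on $(0,1)$ with $\delta:=\|D\|_\infty<\infty$. Put $f(v)=\log|\coth(v/2)|$. This function is integrable and equals $\log\frac{1-z}{|1+z|}$ at $z=-\ee^v$.

We apply Theorem~\ref{thm:general}(a). In~\eqref{eq:m-atoms} we take $Q=1+z$ for the atomless part, and we use $|Q_i(-1)|\ge1$ for $Q_i\ne1+z$. Together with~\eqref{eq:three}, this gives
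\begin{equation}\label{eq:gap}
\int_{v\ne0}f\,\dd\varrho\le M\le\gamma\log2+\delta,\qquad\int f\rho_\gamma\,\dd v=\gamma\log2+c_\gamma .
\end{equation}

\emph{A band-limited minorant.} Let $\Omega\ge2$. Fix a real even Schwartz function $\Phi$ with integral $1$ and Fourier support in $[-1,1]$, and put $\Phi_\Omega(v)=\Omega\Phi(\Omega v)$. The function $f(v)+\log|v|$ is smooth with bounded second derivative. Hence $(f*\Phi_\Omega)(0)=\log\Omega+O(1)$ and, for $v\ne0$,
\[
(f*\Phi_\Omega)(v)=f(v)+R(\Omega v)+O(\Omega^{-2}),\qquad R(s)=-\frac12\int\log\Bigl|1-\frac{t^2}{s^2}\Bigr|\,\Phi(t)\,\dd t .
\]
We have $R(s)=O(s^{-2})$ for $|s|\ge1$ and $R(s)=\log|s|+O(1)$ for $|s|\le1$. Thus $R(s)\le C/(1+s^2)$.

The function $S(s)=4s^{-2}\sin^2(s/2)$ has Fourier support in $[-1,1]$ and integral $2\pi$. It satisfies $S(0)=1$ and $S(s)+S(s-\pi)\ge c/(1+s^2)$. For a large absolute constant $C_1$, the function
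\[
\ell(v)=(f*\Phi_\Omega)(v)-(\log\Omega+C_1)S(\Omega v)-C_1S(\Omega v-\pi)
\]
therefore satisfies $\ell(0)\le0$, and $\ell\le f+C\Omega^{-2}$ away from $0$. It has Fourier support in $[-\Omega,\Omega]$, and $\|\ell\|_1\le C$. Since $\rho_\gamma\le\rho_0$ and $\rho_\gamma*\Phi_\Omega=\rho_\gamma+O(\Omega^{-2})$, it follows from~\eqref{eq:gap} that
\begin{equation}\label{eq:test}
\int\ell\rho_\gamma\,\dd v-\int\ell\,\dd\varrho\ \ge\ c_\gamma-\delta-\frac{2\pi\rho_0\log\Omega+C}{\Omega}.
\end{equation}

\emph{Deconvolution.} Take a smooth cutoff that equals $1$ on $[-\Omega,\Omega]$, vanishes outside $[-\Omega-1,\Omega+1]$, and has derivative bounded by $2$. Let $\widehat\Theta$ be this cutoff divided by $\widehat L$. Then $\ell=\ell*\Theta*L$. Moreover, $\|\Theta''\|_1\le C\|\xi^2\widehat\Theta\|_{H^1}\le C\Omega^2\ee^{\pi\Omega}$. By~\eqref{eq:D} and two integrations by parts, the left-hand side of~\eqref{eq:test} equals
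\[
-\int(\ell*\Theta)\,D''\,\dd t=-\int(\ell*\Theta'')\,D\,\dd t\le C\Omega^2\ee^{\pi\Omega}\delta .
\]
The boundary terms vanish because $D$ and $D'$ are bounded. Taking the infimum over $g$, we arrive at
\[
C\Omega^2\ee^{\pi\Omega}\Delta(\gamma)\ge c_\gamma-\frac{2\pi\rho_0\log\Omega+C}\Omega,\qquad\Omega\ge2 .
\]
For fixed $\gamma$ and large $\Omega$ this shows that $\Delta(\gamma)>0$.

Now let $\gamma=3/2-\eps$, fix $\eta>0$, and take $\Omega=\frac{3(1+\eta)}{\pi\eps}\log\frac1\eps$. By~\eqref{eq:near}, the right-hand side is asymptotic to $c_\gamma\eta/(1+\eta)$. Hence $\Delta(\gamma)\ge\eps^{(3+3\eta+o(1))/\eps}$. Since $\eta$ is arbitrary, the lower bound in Theorem~\ref{thm:distance} follows.

\subsection{The construction}
Put $\Lambda(v)=\log|2\sinh(v/2)|$, so that $\log|\ee^v-\ee^{v'}|=\frac{v+v'}2+\Lambda(v-v')$. By~\eqref{eq:narayana},
\[
V_\gamma(v):=(\Lambda*\rho_\gamma)(v)=\frac\gamma2\log\bigl(2\cosh(v/\gamma)+2\cos\theta\bigr),\qquad V_\gamma(0)=-c_\gamma .
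\]
As $\gamma\to3/2$, we have $V_\gamma\to V_{3/2}$ uniformly. The function $W=V_{3/2}-\Lambda/4$ is positive, because
\[
\bigl(2\cosh(2v/3)-1\bigr)^3>\cosh^2(v/2)\ge2|\sinh(v/2)|,\qquad v\ne0 .
\]
It tends to $+\infty$ at $0$ and grows linearly at infinity, so $W(v)\ge c(1+|v|)$. We can therefore fix $A\ge2$ such that, for all $\gamma$ close to $3/2$, the Gaussian $\chi(v)=\rho_0\ee^{-Av^2}$ satisfies
\begin{equation}\label{eq:chi}
\chi\le\rho_\gamma,\qquad2\pi^2\chi\le W/2 .
\end{equation}

Fix $\eta\in(0,1)$. For $\gamma=3/2-\eps$ with $\eps$ small, put
\[
h=(1+\eta)\frac{2\pi^2\eps}{3\log(1/\eps)},\qquad s=\ee^{-2\pi^2/h}.
\]
Let $\upsilon_0=\delta_0$ and, for $j\ne0$, let $\upsilon_j$ be the uniform law on $[jh-s,jh+s]$. Define the even probability measure
\[
\varrho=(\rho_\gamma-\chi)\,\dd v+h'\sum_{j\in\Z}\chi(jh)\upsilon_j,\qquad h'=\frac{\int\chi\,\dd v}{\sum_j\chi(jh)} .
\]
Let $\mu$ be its image under $v\mapsto-\ee^v$. Put $M=U_\mu(1)$, and let $g$ be given by~\eqref{eq:legendre}.

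\emph{The function $g$ is close to $\gamma H$.} Put $a=\pi-\eta$. If $F$ is analytic and rapidly decaying in the strip $|\operatorname{Im}v|\le a$, then Poisson summation and a shift of the contour give
\[
\Bigl|h\sum_jF(jh)-\int F\,\dd v\Bigr|\le\frac2{\ee^{2\pi a/h}-1}\,\max_\pm\int|F(v\pm{\rm i}a)|\,\dd v .
\]
With $F=\chi$ we get $h'/h=1+O(\ee^{-2\pi a/h})$. Next take $F(v)=\chi(v)L(t-v)$, whose poles have $|\operatorname{Im}v|\ge\pi$. Replacing the point masses $\delta_{jh}$ by $\upsilon_j$ changes the resulting sum by $O(s\ee^{-|t|})$. Thus $|D''(t)|\le C_\eta\ee^{-2\pi a/h}\ee^{-|t|}$. The function $D(t)=U_\mu(\ee^t)-U_\gamma(\ee^t)$ is even, and both $D$ and $D'$ vanish at $+\infty$. Integrating twice, we obtain
\begin{equation}\label{eq:close}
\sup_{(0,1)}|g-\gamma H|\le C_\eta\,\ee^{-2\pi a/h}=C_\eta\,\eps^{\frac{3(1-\eta/\pi)}{(1+\eta)\eps}} .
\end{equation}

\emph{The function $g$ is an integer profile.} The only atom of $\mu$ is at $-1$, and its mass is $w=h'\rho_0$. Let $\mu'$ and $\varrho'$ be the atomless parts of $\mu$ and $\varrho$, and let $V=\Lambda*\varrho'$. The density of $\varrho'$ is bounded and decays exponentially, so $\mu'$ satisfies the regularity assumptions of Lemma~\ref{lem:aux}. Since $\varrho'$ is even,
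\[
U_{\mu'}(0)=0,\qquad U_{\mu'}(-\ee^v)=\frac{1-w}2\,v+V(v).
\]

The difference $V(v)-V_\gamma(v)$ is essentially the error of a midpoint rule for $y\mapsto\chi(y)\Lambda(v-y)$, with the term $j=0$ left out. The second derivative of this function is at most $C\ee^{-y^2}(1+|v|+|v-y|^{-2})$ in modulus. So the cells of length $h$ whose centres $jh$ are at distance at least $h$ from $v$ produce a total error $O(h(1+|v|))$. This bound also absorbs the effect of replacing $h$ by $h'$ and $\delta_{jh}$ by $\upsilon_j$ in these cells.

For $v=0$, only the omitted cell remains. By~\eqref{eq:near} and the choice of $h$, for small $\eps$,
\[
U_{\mu'}(-1)=V(0)=-c_\gamma-\int_{-h/2}^{h/2}\chi\Lambda\,\dd y+O(h)=-c_\gamma+\rho_0h\log\frac1h+O(h)\ge0 .
\]

For general $v$, let $jh$ be a lattice point nearest to $v$. If $j\ne0$, the inequality $\Lambda(y)\ge\log|y|$ shows that its term contributes at least $h'\chi(jh)(\log s-1)=-2\pi^2\chi(v)+O(h)$. There remain at most one neighbouring term, the integrals over at most two cells, and the omission of the term $j=0$. Together they contribute $O\bigl(h\log\frac1h\,(1+|v|)\bigr)$. By~\eqref{eq:chi}, for small $\eps$,
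\[
V(v)\ge V_{3/2}(v)-2\pi^2\chi(v)-o(1)(1+|v|)\ge V_{3/2}(v)-W(v)=\tfrac14\Lambda(v).
\]
Equivalently, on the negative half-line,
\[
U_{\mu'}(z)\ge\Bigl(\frac38-\frac w2\Bigr)\log|z|+\frac14\log|1+z| .
\]
Lemma~\ref{lem:aux}, with $\lambda=1-w$ and $m=0$, now yields $\int\log|Q|\,\dd\mu'\ge0$ for all nonzero $Q\in\Z[z]$. By~\eqref{eq:m} and~\eqref{eq:m-atoms}, we conclude that $\mm(\mu)\le w\log2+U_{\mu'}(1)=M$. Hence $g$ is an integer profile by Theorem~\ref{thm:general}.

Since $\eta$ is arbitrary, \eqref{eq:close} gives the upper bound and completes the proof of Theorem~\ref{thm:distance}. \qed

\appendix
\section{Estimates for the model polynomials}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Put $v(\beta)=\log X(\beta)$ and $\bar\beta=\beta(1-\beta)$. A direct computation gives
\[
v'(\beta)=\frac{\pi\sin\theta}{\sin\theta\beta\,\sin\theta(1-\beta)}=\frac1{\rho_\gamma(v(\beta))}.
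\]
So $-X$ maps Lebesgue measure on $(0,1)$ to $\mu_\gamma$. We have $v'\asymp1/\bar\beta$ and $|v''|\le C(v')^2$, and $X(\beta)\asymp\beta^\gamma$ for $\beta\le1/2$. Since $v'$ is comparable to $v'(\beta)$ within distance $\bar\beta/2$ of $\beta$,
\begin{equation}\label{eq:sep}
|v(\alpha)-v(\beta)|\ge c\,v'(\beta)\min\{|\alpha-\beta|,\bar\beta\}.
\end{equation}
Part (i) follows.

\emph{Proof of (ii) and (iii).} Both $|F_n|$ and $E_n$ are multiplied by $|z|^{-n}$ when $z$ is replaced by $1/z$. We may therefore assume that $|z|\le1$. First let $z=\pm X(\alpha)$ with $\tau\le\alpha\le1/2$, and put $\varphi(\beta)=\log|1+z/X(\beta)|$. Then
\[
\log|F_n(z)|=\sum_{j=1}^n\varphi(\beta_j),\qquad N\int_0^1\varphi\,\dd\beta=NU_\gamma(z)=nU_\gamma(z)+O(1).
\]
The intervals $I_j$ of length $1/N$ centred at $\beta_j$ tile $[\tau,1-\tau]$. On $I_j$ we have $N\bar\beta\ge c\min\{j,n+1-j\}$. The midpoint errors $e_j=\varphi(\beta_j)-N\int_{I_j}\varphi$ satisfy $|e_j|\le N^{-2}\sup_{I_j}|\varphi''|$.

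For $z>0$ we have $|\varphi''|\le C\bar\beta^{-2}$, and hence $\sum_j|e_j|=O(1)$. For $z<0$, \eqref{eq:sep} gives
\[
|\varphi''(\beta)|\le Cv'(\beta)^2\bigl(1+|v(\alpha)-v(\beta)|^{-2}\bigr)\le C\bigl(\bar\beta^{-2}+|\alpha-\beta|^{-2}\bigr).
\]
So the errors with $|\beta_j-\alpha|>2/N$ have sum $O(1)$. For each of the at most five other indices, $v'\asymp v'(\alpha)\le CN$ on the convex hull of $I_j$ and $\alpha$. There $\varphi(\beta)=\log(v'(\alpha)|\beta-\alpha|)+O(1)$, and thus $e_j=\log(N|\beta_j-\alpha|)+O(1)$. This is always bounded above. It is also bounded below if $\alpha=\tau+i/N$.

It remains to treat the two end intervals. On $(0,\tau)$ write
\[
\varphi(\beta)=\log\frac{X(\alpha)}{X(\beta)}+\log\Bigl(1\pm\frac{X(\beta)}{X(\alpha)}\Bigr).
\]
The second term has bounded average, because $X(\beta)/X(\alpha)\le(\beta/\tau)^c$. In the same way, $\varphi$ has bounded average on $(1-\tau,1)$. Since $\gamma N\tau=b$, we obtain
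\[
N\int_0^\tau\varphi\,\dd\beta+N\int_{1-\tau}^1\varphi\,\dd\beta=b\log(N\alpha)+O(1)=b\log\sigma_n(z)+O(1).
\]
This proves (ii) and (iii) for $t_0\le|z|\le1$. For $|z|\le t_0$ we have $E_n(z)\asymp1$, and $F_n(z)$ lies between $F_n(-t_0)\asymp1$ and $F_n(t_0)\asymp1$.

\emph{Proof of (iv).} By symmetry we may assume that $1\le k\le n/2$. Let $r$ minimize $F_n(r)r^{-k}$ over $r>0$. The function $F_n(rz)/F_n(r)$ is the generating function of a sum $Y$ of independent Bernoulli variables, with mean and variance
\[
\sum_j\frac r{r+x_j}=k,\qquad\varsigma^2=\sum_j\frac{rx_j}{(r+x_j)^2}\le k .
\]
The mean equals $n/2$ at $r=1$, so $y:=r^{1/\gamma}\le1$. Since $x_j\ge c(j/n)^\gamma$ for all $j$ and $\gamma>1$, the first identity gives $k\le Cny$. By (i), every index with $ny/4\le j\le\lceil ny/2\rceil$ then satisfies $x_j\asymp r$. Hence $\varsigma^2\ge cny$, and so $\varsigma^2\asymp ny\asymp k$.

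By Darroch's theorem~\cite{Darroch}, if the mean of a sum of independent Bernoulli variables is an integer, then it is the mode. The largest point probability of $Y$ is of order $1/\varsigma$. Here the lower bound follows from Chebyshev's inequality, and the upper bound from Fourier inversion and $|\mathbb E\,\ee^{{\rm i}tY}|\le\ee^{-\varsigma^2(1-\cos t)}$. Therefore
\[
[z^k]F_n\asymp k^{-1/2}F_n(r)r^{-k}.
\]
By (ii), $F_n(r)r^{-k}\ge c\,k^{-b}\bigl((1+y)^ny^{-k}\bigr)^\gamma\ge c\,k^{-b}\ee^{\gamma nH(k/n)}$. The matching upper bound follows from the minimality of $r$, by applying (ii) at the point $(k/(n-k))^\gamma$. Since $b+1/2=\gamma/2$, Stirling's formula gives
\[
[z^k]F_n\asymp k^{-\gamma/2}\ee^{\gamma nH(k/n)}\asymp\binom nk^\gamma.\qedhere
\]
\end{proof}

\end{document}
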